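# A phase transition in the interpolation of Poisson cluster processes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A stationary Poisson cluster process is observed everywhere except in a bounded hole. If all cluster sizes are multiples of $k\ge2$, can the number of missing points be recovered modulo $k$? In dimension $d\ge2$, under density and tail conditions met by Gaussian and Matérn type clusters of fixed size, we show that it can at low parent intensity and cannot at high intensity. For prime $k$, one critical intensity separates exact recovery from asymptotically complete ignorance in large holes. For multitype processes satisfying similar conditions, we determine in every dimension which conservation laws for the point counts undergo such a transition. For one type and everywhere positive cluster densities, a residue is the only constraint that the data impose on the hole. Finally, for clusters of $k$ uniform points in a ball, the critical intensity stays bounded as $k\to\infty$ when $d\ge3$, but diverges in the plane.

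## 1. Introduction

Maps of spatial patterns often have gaps, such as an unmined pillar in a coal seam or the part of a texture hidden by an object. Van Lieshout and Baddeley [14] formulated the problem of filling such gaps for germ–grain and cluster models, insisting that only the union of the grains may be used. They derived posterior distributions for cluster processes whose parents are confined to a compact set. We ask what the data determine in the stationary model, when they surround the gap indefinitely in all directions.

Suppose for example that the points come in pairs, like sister cells or the two tips of a fault, and that the pairing is not recorded. With finitely many parents the total count is even, so the points outside a hole reveal the parity of the number inside. In the stationary model there is no total count. If the pairs form isolated clumps, one may count within the clumps that touch the hole. If they overlap heavily, it is not clear whether the parity is lost or only harder to find.

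We prove that on the line it is never lost, while in dimension two or more it is lost at a positive, finite critical intensity. This holds, for instance, when the two daughters are scattered independently and uniformly over a ball. The transition thus occurs in a process with a finite range of dependence and no interaction between clusters. The planar transition cannot be explained by clumping alone: for sufficiently large clusters of fixed size, the residue survives any prescribed amount of overlap.

Exact recovery of a statistic from the exterior is called *rigidity* by Ghosh and Peres [8]; see also Holroyd and Soo [9]. The standard proofs use linear statistics of small variance, and spectral criteria are given in [11]. These do not apply to independently scattered daughters of one type, whose linear statistics vary more than those of a Poisson process. Rigidity with large fluctuations occurs in processes built from infinite hyperplanes [10]. The closest earlier result is the transition found by Peres and Sly [16] for Gaussian perturbations of $\mathbb Z^d$, $d\ge3$; in the plane those processes are always rigid. We know of no earlier proof of a rigidity transition for Poisson cluster processes.

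The pair process is also a continuum relative of the toric code, whose decoding threshold is studied in [4, 18] and interpreted as symmetry breaking in [13]. There, only a parity is observed at each lattice site. Our observer sees all counts and positions, and this matters. For Poisson numbers of nearest neighbour pairs on $\mathbb Z^2$, exact counts reveal the parity at every intensity, by the argument of section 4.2 applied to the two sublattices.

Section 2 sets up the problem. Section 3 establishes a zero–one law and describes the conditional distribution in the hole. Section 4 decides when there is a transition, and section 5 treats large clusters.

## 2. Formulation and notation

A *pattern* is a locally finite subset of $\mathbb R^d$ whose points carry one of $m$ types. For a finite pattern $\mathbf u$, write $n(\mathbf u)$ for its cardinality and $\mathbf n(\mathbf u)\in\mathbb Z^m$ for its *composition*, the vector of counts by type. The closed ball with centre $x$ and radius $r$ is $b(x,r)$. For the Mecke formula and other properties of Poisson processes, see [12].

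### 2.1 Poisson cluster processes

Let the parents $X=\{X_i\}$ be a homogeneous Poisson process of intensity $\kappa>0$. Let $Z_i$ be independent copies of a non-empty finite pattern $Z$ with $\mathbb E\,n(Z)<\infty$, in which each type occurs with positive probability. The clusters $W=\{X_i+Z_i\}$ form a Poisson process on the space of finite patterns, with intensity measure $\kappa\Lambda$, where
$$\Lambda(\cdot)=\int_{\mathbb R^d}\mathbb P(x+Z\in\cdot)\,dx .$$
Almost surely the clusters are disjoint and only finitely many meet any bounded set. Their union is denoted by $U$.

We call the model *regular* if, for every composition that $Z$ takes with positive probability, $\Lambda$ dominates a positive multiple of the law of a pattern with that composition whose points are independent and uniform in prescribed balls. This holds if the daughters are scattered independently with a density that is bounded below on some ball. We say that the model has *sibling density* $p$ if $p$ is integrable and
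$$\mathbb E\sum_{y\ne y'\in Z}\mathbf 1\{y'-y\in dh\}=p(h)\,dh .$$

### 2.2 Conservation laws

Let $H$ be the subgroup of $\mathbb Z^m$ generated by the possible compositions of $Z$, and put
$$\bar H=\{\mathbf q\in\mathbb Z^m: k\mathbf q\in H\text{ for some }k\ge1\}.$$
A *character* $\chi$ is a homomorphism from $\mathbb Z^m$ to the unit circle. We write $\chi(\mathbf u)$ for $\chi(\mathbf n(\mathbf u))$. The character is *conserved* if it equals $1$ on $H$, that is, if $\chi(Z)=1$ a.s. A conserved character is *integral* if it equals $1$ on $\bar H$, and *modular* otherwise.

Since $\mathbb Z^m/\bar H$ is free abelian, an integral character is a function of finitely many *integer charges*, meaning homomorphisms $\mathbb Z^m\to\mathbb Z$ that vanish on $H$. An example is the number of males minus the number of females when each cluster has one of each.

If there is one type and $k$ is the greatest common divisor of the cluster sizes, the conserved characters are the powers of $\exp(2\pi i\,n(\cdot)/k)$. All the non-trivial ones are modular. Poisson distributed cluster sizes, or any background clutter, give $k=1$, and then there is no such conservation law.

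### 2.3 Problem statement

For a bounded Borel set $B$, the hole, put
$$M_B=\mathbb E[\chi(U\cap B)\mid U\setminus B].$$
We say that $\chi$ is *rigid* if $\chi(U\cap B)$ is a.s. a function of $U\setminus B$ for every such $B$. Equivalently, $\|M_B\|_2=1$ for every $B$.

To disprove rigidity we shall use the following consequence of the definition.

> $(*)$ Suppose $\chi$ is rigid, and two coupled patterns $U',U''$ agree outside $B$ and have laws absolutely continuous with respect to that of $U$. Then $\chi(U'\cap B)=\chi(U''\cap B)$ a.s.

Our aim is to decide which conserved characters are rigid. Table 1 summarises the answer, proved in Theorem 3.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| integral $\chi\neq1$ | always rigid | always rigid | phase transition |
| modular $\chi$ | always rigid | phase transition | phase transition |

Table 1: Dependence on $\kappa$ for regular models with $\int\sqrt p<\infty$ and $\mathbb E(\sum_{y\in Z}|y|)^2<\infty$.

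## 3. The critical intensity

In this section we show that partial knowledge of a conserved character cannot persist in large holes. We then use this to describe the whole conditional distribution.

### 3.1 A zero–one law

No regularity is needed for the first result.

**Theorem 1** *Let $\chi$ be conserved. At every intensity, either $\chi$ is rigid or $\|M_B\|_2\to0$ as the inradius of $B$ tends to infinity. There is a critical intensity $\kappa_c(\chi)\in[0,\infty]$ such that the first alternative holds for $\kappa<\kappa_c(\chi)$ and the second for $\kappa>\kappa_c(\chi)$.*

**Proof:** Consider the closed subspace
$$V_B=\{\chi(U\cap B)\,g(U\setminus B):\ \mathbb E|g(U\setminus B)|^2<\infty\}$$
of $L^2$. Since $\chi$ is multiplicative, $V_B$ decreases as $B$ increases. The orthogonal projection of the constant $1$ on $V_B$ is $\chi(U\cap B)\overline{M_B}$. Hence $\|M_B\|_2$ decreases with $B$, and along $B=b(0,r)$ the projections converge to the projection $G$ of $1$ on $\bigcap_rV_{b(0,r)}$.

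Deleting the clusters contained in $B$ changes neither $U\setminus B$ nor $\chi(U\cap B)$. Every element of $V_B$ is therefore independent of those clusters. So $G$ is independent of the clusters contained in $b(0,r)$, for every $r$. As $r\to\infty$ these generate the $\sigma$-algebra of $W$, so $G$ is constant. If $G\ne0$, then $1\in V_B$ for all $B$, and $\chi$ is rigid. If $G=0$, the second alternative follows by monotonicity and stationarity.

Now let $U=U_1\cup U_2$ be a superposition of independent cluster processes, both conserving $\chi$. Given $U_1\setminus B$ and $U_2\setminus B$, the conditional mean of $\chi(U\cap B)$ is $M^{(1)}_BM^{(2)}_B$, in obvious notation. By Jensen's inequality,
$$\|M_B\|_2\le\|M_B^{(1)}\|_2. \tag{3.1}$$
In particular, rigidity at one intensity implies rigidity at all smaller ones. $\square$

For one type and prime $k$, the non-trivial conserved characters are powers of each other and share one critical intensity. Above it, Fourier inversion shows that the conditional distribution of $n(U\cap B)$ modulo $k$ converges in probability to the uniform distribution as the hole grows.

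### 3.2 The conditional distribution

Recall that two measures are *equivalent*, written $\sim$, if they have the same null sets.

**Theorem 2** *Suppose there is one type and that, for every possible cluster size $s$, the restriction of $\Lambda$ to $s$-point patterns is equivalent to Lebesgue measure. Let $k$ be the greatest common divisor of the sizes. For each $\kappa$ there is a divisor $k(\kappa)$ of $k$ with the following property.*

*For every bounded $B$ of positive volume, $U\setminus B$ determines $n(U\cap B)$ modulo $k(\kappa)$. Given $U\setminus B$, the law of $U\cap B$ is a.s. equivalent to that of a unit rate Poisson process on $B$ conditioned on this residue.*

**Proof:** Let $\mathbb Q_0$ be the law of the union of the clusters that miss $B$. Let $\mathbb Q_i$ be obtained from it by adding $i$ independent points with a fixed positive density on $B^c$.

If $s$ is a possible size, the law of $s$ such points has a positive density $h$ with respect to $\kappa\Lambda$ restricted to $s$-point patterns in $B^c$. By the Mecke formula, adding them as a new cluster changes the law of the cluster configuration by the density $\sum_Kh(K)$, summed over the clusters of size $s$ in $B^c$. This is a.s. positive. Thus $\mathbb Q_s\sim\mathbb Q_0$, and so $\mathbb Q_{i+s}\sim\mathbb Q_i$ for all $i$. As $k$ is a difference of sums of possible sizes, the equivalence class of $\mathbb Q_i$ depends only on $i$ modulo $k$.

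The clusters that meet $B$ are independent of the others. Given that they have $j$ points in $B$ and $i$ outside, the law of these points is equivalent to Lebesgue measure on $B^j\times(B^c)^i$. Every $j\ge0$ is possible, and $i\equiv-j$ modulo $k$. Hence
$$\text{law of }(U\cap B,\,U\setminus B)\ \sim\ \sum_{a=0}^{k-1}\Pi_B^a\otimes\mathbb Q_{k-a},$$
where $\Pi^a_B$ is the unit rate Poisson law on $B$ restricted to counts congruent to $a$. The conditional law of $U\cap B$ is therefore equivalent to $\sum_{a\in\mathcal A}\Pi_B^a$, where $\mathcal A$ is the set of residues with positive conditional probability.

The rigid conserved characters form a group. Let $k(\kappa)$ be its order, so that the count modulo $k(\kappa)$ is determined. For the hole $b(0,r)$, all other conditional Fourier coefficients of the count modulo $k$ tend to zero, by Theorem 1. With probability tending to one, $\mathcal A$ is then a whole residue class modulo $k(\kappa)$, and the asserted equivalence holds for $b(0,r)$.

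On this event, conditioning further on the points in $b(0,r)\setminus B$ gives the equivalence for $B\subseteq b(0,r)$. Letting $r\to\infty$ completes the proof. $\square$

## 4. Existence of the phase transition

We now decide when the critical intensity is positive and when it is finite. The three parts of the next theorem are proved in sections 4.1–4.3.

**Theorem 3** *Let $\chi\ne1$ be a conserved character.*

*(a) If the model has a sibling density $p$, then $\kappa_c(\chi)\ge(\int\sqrt p)^{-2}$.*

*(b) Suppose $\mathbb E(\sum_{y\in Z}|y|)^2<\infty$. If $d=1$, or if $d=2$ and $\chi$ is integral, then $\kappa_c(\chi)=\infty$.*

*(c) Suppose the model is regular. If $d\ge3$, or if $d=2$ and $\chi$ is modular, then $\kappa_c(\chi)<\infty$.*

### 4.1 Low intensity

The square root criterion and the use of alternating paths come from the planted matching problem [5, 17].

Assume $\kappa(\int\sqrt p)^2<1$. Put $w=1/\min(\sqrt p,c)$, with $wp=0$ where $p=0$. Since $\int wp\le\int\sqrt p+c^{-1}\int p$, we may fix $c$ so large that $\kappa\int wp\int w^{-1}<1$.

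Consider chains of distinct clusters $K_0,\dots,K_j$ of $W$, with an ordered pair of distinct points $x_i,x_i'$ chosen in each $K_i$. By the multivariate Mecke formula,
$$\mathbb E\sum_{\text{chains}}\mathbf 1\{|x_0|\le r\}\frac{\prod_{i=0}^jw(x_i'-x_i)}{\prod_{i=0}^{j-1}w(x_{i+1}-x_i')}=|b(0,r)|\Big(\kappa\int wp\Big)^{j+1}\Big(\int w^{-1}\Big)^j. \tag{4.1}$$
This is summable in $j$. So almost surely the ratio in (4.1) tends to zero along every infinite chain.

Let $W,W'$ be conditionally independent copies of the clusters given $U\setminus B$, with unions $U,U'$. Form a bipartite multigraph whose vertices are the clusters of $W$ and of $W'$. Each point of $U\setminus B$ is an edge joining the two clusters that contain it.

An infinite component would contain distinct vertices $K_0,K_1,\dots$, alternately in $W$ and $W'$, and distinct points $y_i$ with $y_i,y_{i+1}\in K_i$. Put $w_i=w(y_{i+1}-y_i)$, which a.s. lies in $[1/c,\infty)$. Applying (4.1) to $W$ and to $W'$ gives
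$$\frac{w_0w_2\cdots w_{2j}}{w_1w_3\cdots w_{2j-1}}\to0,\qquad \frac{w_1w_3\cdots w_{2j+1}}{w_2w_4\cdots w_{2j}}\to0 .$$
This is impossible, because their product is $w_0w_{2j+1}\ge c^{-2}$.

All components are therefore finite. In each of them, the clusters of $W$ and of $W'$ cover the same points outside $B$, so their points inside $B$ have the same value of $\chi$. Hence $\chi(U\cap B)=\chi(U'\cap B)$ a.s., which gives $\|M_B\|_2=1$ and proves (a). $\square$

### 4.2 Laws that survive at every intensity

For $d=1$ we recover a flux by averaging, as is done for Coulomb systems in [1]. Put $F(t)=\prod_{K\in W}\chi(K\cap(-\infty,t])$. Only clusters straddling $t$ contribute, and their mean number $\kappa\,\mathbb E\operatorname{diam}Z$ is finite. The process $F$ is stationary and ergodic, with mean
$$\mu=\exp\Big\{\kappa\int[\chi(K\cap(-\infty,0])-1]\,\Lambda(dK)\Big\}\neq0 .$$
Moreover $\chi(U\cap(s,t])=F(t)\overline{F(s)}$. Averaging over $t>s$ recovers $\mu\overline{F(s)}$ from the points to the right of $s$. Averaging over $s<t$ recovers $\bar\mu F(t)$ from the points up to $t$. So $\chi(U\cap(-r,r])=F(r)\overline{F(-r)}$ is determined by the points outside $(-r,r]$.

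For $d=2$ we use the method of [8]. Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
$$\phi_{r,L}(x)=\psi\Big(\frac{\log(|x|/r)}{\log L}\Big),\qquad\text{so that}\qquad\|\nabla\phi_{r,L}\|_2^2\le\frac C{\log L}. \tag{4.2}$$
Let $q$ be an integer charge, and write $q(y)$ for its value on a single point. Take $\phi=\phi_{r,L}$ with $B\subseteq b(0,r)$. Since $\sum_{y\in Z}q(y)=0$, the statistic $\sum_{y\in U}q(y)\phi(y)$ has mean zero and variance
$$\kappa\,\mathbb E\Big\|\sum_{y\in Z}q(y)\big(\phi(\cdot+y)-\phi\big)\Big\|_2^2\le\kappa\,(\max q(y)^2)\;\mathbb E\Big(\sum_{y\in Z}|y|\Big)^2\,\|\nabla\phi\|_2^2 .$$
This tends to zero as $L\to\infty$. The total charge in $B$ is thus the $L^2$ limit of $-\sum_{y\in U\setminus B}q(y)\phi(y)$. Every integral character is a function of such charges, which proves (b). $\square$

### 4.3 High intensity

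We first extract a lattice model. Partition $\mathbb R^d$ into cubic cells $C_v$, $v\in\mathbb Z^d$. A *shape* is a finitely supported function $s:\mathbb Z^d\to\mathbb N_0^m$. Let $\pi_s$ be the law of the pattern with composition $s(v)$ in each cell $C_v$, its points being independent and uniform in their cells.

Choose finitely many possible compositions that generate $H$ and involve all types. Take the cells so small that each ball in the definition of regularity, for these compositions, contains a cell together with its neighbours. For each chosen composition we obtain a shape, and further shapes by moving any one of its points to a neighbouring cell. Let $\mathcal S$ consist of all translates of these shapes. Since $\Lambda$ is translation invariant and distinct shapes have mutually singular laws,
$$\Lambda\ge c\sum_{s\in\mathcal S}\pi_s\qquad\text{for some }c>0. \tag{4.3}$$

Differences of shapes in $\mathcal S$ move a point of any type across any lattice edge. Consequently every finitely supported function $\mathbb Z^d\to\mathbb Z^m$ whose sum lies in $H$ is an integer combination of members of $\mathcal S$.

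**4.3.1 Modular characters, $d\ge2$.** We need a version of the Bernoulli part decomposition [15].

**Lemma 1** *Let $N$ be a finite vector of independent Poisson variables with mean $\lambda$. Fix an integer vector $w$ of the same length and an integer $L\ge1$. Then $N$ has the law of $N^*+\iota Vw$, where $\iota\in\{0,1\}$, the variable $V$ is uniform on $\{0,\dots,L-1\}$ and independent of $(N^*,\iota)$, and $\mathbb P(\iota=1)\to1$ as $\lambda\to\infty$.*

**Proof:** Let $f$ be the probability mass function of $N$, and put $f_*(x)=\min_{0\le j<L}f(x+jw)$. Give $(N^*,\iota)$ mass $f_*(x)$ at $(x,1)$, and mass $f(x)-L^{-1}\sum_jf_*(x-jw)\ge0$ at $(x,0)$. The representation follows, and $\mathbb P(\iota=0)\le\sum_j\|f-f(\cdot+jw)\|_1\to0$. $\square$

As $\chi$ is modular, there are $\mathbf q\in\mathbb Z^m$ and $k\geq2$ with $\chi(\mathbf q)\ne1$ and $k\mathbf q\in H$. Orient the lattice edges in the positive coordinate directions. Associate with each edge $e=(v,v')$ the function $\mathbf q(\delta_{v'}-\delta_v)$, and with each site $v$ the function $k\mathbf q\,\delta_v$. Write these as integer combinations of shapes, in a translation invariant way.

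Each shape is used a bounded number of times. By (4.3), we can therefore split $W$ into independent parts: a remainder and, for every edge or site and every shape $s$ that it uses, a private Poisson number of clusters with law $\pi_s$. These numbers have a common mean $\lambda$ proportional to $\kappa$.

Let $Y(v)$ be the composition that the private clusters contribute to $C_v$. Given $Y$, their points are independent and uniform in the cells. We may thus construct $U$ from the remainder and from $Y$, by taking initial segments of independent uniform sequences, one for each cell and type.

Apply Lemma 1 to each edge with range $k$, and to each site with a large range $L$. This gives
$$Y(v)=Y^*(v)+\mathbf q\,(\Delta_v+k\iota_vP_v),\qquad \Delta_v=\sum_{e\text{ into }v}\iota_eA_e-\sum_{e\text{ out of }v}\iota_eA_e .$$
Here the $A_e$ are uniform on $\{0,\dots,k-1\}$ and the $P_v$ are uniform on $\{0,\dots,L-1\}$. They are independent of each other and of $(Y^*,\iota)$. The indicators $\iota$ are mutually independent.

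The aim is to separate the residue of $\Delta_v$ from its remaining effect on the count. Write
$$\Delta_v+k\iota_vP_v=kT_v+(\Delta_v\bmod k).$$
Suppose $\iota_v=1$. Since $|\Delta_v|<dk$, given all the $A_e$ the quotient $T_v$ is uniform on $L$ consecutive integers that always include $I=\{d,\dots,L-1-d\}$. We may therefore generate $T_v$ as follows. Take an independent $\tau_v$ equal to each element of $I$ with probability $1/L$, and to a blank with probability $2d/L$. If $\tau_v\in I$, put $T_v=\tau_v$. Otherwise choose $T_v$ uniformly among its other $2d$ values, using $\Delta_v$ and an auxiliary independent variable.

Call an edge open if $\iota_e=1$, and a site open if $\iota_v=1$ and $\tau_v\in I$. This is an independent site–bond percolation, and it is independent of $(A_e)$. For $L$ large, and then $\kappa$ large, its parameters are close to one. So with positive probability there is an infinite self-avoiding open path from the origin.

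On that event, select such a path as a function of the percolation. Along it, change $A_e$ modulo $k$ by $+1$ on edges traversed forwards and by $-1$ on edges traversed backwards. This preserves the joint law of all the underlying variables, so it produces a pattern $U'$ with the law of $U$.

At a site off the path, no incident edge has changed. At a site on the path, $T_v=\tau_v$ is unchanged, and so is $\Delta_v\bmod k$ unless $v=0$. At the origin this residue changes by $-1$. Thus $U'$ agrees with $U$ outside $C_0$, while
$$\chi(U'\cap C_0)=\chi(\mathbf q)^{-1}\chi(U\cap C_0)$$
with positive probability. By $(*)$, $\chi$ is not rigid.

**4.3.2 All characters, $d\ge3$.** Here we follow the strategy of Peres and Sly [16]. By a theorem of Benjamini, Pemantle and Peres [2], there is a law $\mu$ on infinite self-avoiding paths from the origin of $\mathbb Z^3\subseteq\mathbb Z^d$ such that two independent paths share at least $j$ edges with probability at most $C\vartheta^j$, for some $\vartheta<1$.

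Fix a type on which $\chi\ne1$. Suppose that for each directed edge $e=(v,v')$, in either orientation, there is a random finite pattern $\zeta_e$ such that
$$\kappa\Lambda\ge\lambda\sum_e(\pi_e^-+\pi_e^+). \tag{4.4}$$
Here $\pi_e^-$ and $\pi_e^+$ are the laws of $\zeta_e$ with one independent point of the chosen type added, uniform in $C_v$ and in $C_{v'}$ respectively. By (4.3), this holds with $\lambda$ proportional to $\kappa$. Then $W$ consists of a remainder and independent Poisson$(\lambda)$ numbers $N_e^\pm$ of clusters with law $\pi_e^\pm$.

Draw a path $\gamma=(v_0,v_1,\dots)$ from $\mu$. Draw independent points $y_j$ uniform in $C_{v_j}$, and independent patterns $\zeta_j$ for the edges $(v_j,v_{j+1})$. Obtain $U^-$ from $U$ by adding all the clusters $\zeta_j\cup\{y_j\}$, and $U^+$ by adding all the clusters $\zeta_j\cup\{y_{j+1}\}$. Then $U^-=U^+\cup\{y_0\}$.

For either sign, the operation raises $N_e^\pm$ by one along $\gamma$. On a finite set $E$ of edges, the likelihood ratio of the counts is $\int\prod_{e\in\gamma\cap E}(N_e^\pm/\lambda)\,\mu(d\gamma)$. Its second moment is at most
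$$\iint(1+1/\lambda)^{|\gamma\cap\gamma'|}\,\mu(d\gamma)\,\mu(d\gamma'),$$
which is finite once $(1+1/\lambda)\vartheta<1$. The likelihood ratios then form a martingale bounded in $L^2$. So both $U^-$ and $U^+$ have laws absolutely continuous with respect to that of $U$. By $(*)$, $\chi$ is not rigid. This completes the proof of Theorem 3. $\square$

### 4.4 Examples

**4.4.1 Gaussian clusters.** Let each parent have exactly $k\ge2$ daughters with independent $N(0,\sigma^2I)$ displacements, and let $d\ge2$. By Theorem 3(a), the count modulo $k$ is rigid whenever
$$\kappa\,k(k-1)(16\pi\sigma^2)^{d/2}<1 .$$
For large $\kappa$, Theorems 2 and 3(c) show that the conditional law in every hole is equivalent to a Poisson law. The congruence that is forced when the parents are confined to a compact set is then an edge effect.

If the parents are observed as a second type, the number of daughters minus $k$ times the number of parents is an integer charge. In the plane it is rigid at every intensity. The planar transition is thus caused by the centres being hidden.

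**4.4.2 Pairs with heavy tails.** Let the clusters be pairs whose difference has a density of order $(1+|x|)^{-\beta}$, where $\beta>d\ge2$. If $\beta>2d$, Theorem 3 gives $0<\kappa_c<\infty$.

If $\beta<2d$, then $\kappa_c=0$. Indeed, for $r\ge1$ the process contains an independent component of pairs with difference uniform on $b(0,r)$ and intensity $c\kappa r^{d-\beta}$. After rescaling by $1/r$, this intensity is $c\kappa r^{2d-\beta}$, which is supercritical for large $r$. Now apply (3.1). The condition $\int\sqrt p<\infty$ therefore identifies the correct tail exponent.

## 5. Large clusters

In this section each cluster consists of exactly $k$ independent uniform points in a ball of radius $R$, the fixed size analogue of the Matérn model. Write $\kappa_c(k)$ for the critical intensity of $\exp(2\pi i\,n(\cdot)/k)$. By Theorem 3 it is positive and finite for $d,k\ge2$.

For the plane we construct an interpolation procedure that tolerates heavy overlap. It estimates the parent counts locally, then cancels the rare errors on successively larger scales. The grouping of charges into neutral dipoles is inspired by Fröhlich and Spencer [6], and the hierarchical correction of isolated errors by [3, 7].

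### 5.1 Estimating the parent counts

Let $d=2$. The model depends on $\kappa$ and $R$ only through $\kappa R^2$, up to scaling. We therefore take $\kappa$ to be a small absolute constant, specified in the proof of Theorem 4, and let $R\ge1$ be arbitrary. For $v\in\mathbb Z^2$ put
$$C_v=v+[0,1)^2,\qquad N(v)=n(X\cap C_v),\qquad Y(v)=n(U\cap C_v)/k .$$

**Lemma 2** *For every $\epsilon>0$ and all sufficiently large $k$, there are integer valued estimators $\hat N(v)$, each the same function of $(U-v)\cap b(0,R+2)$, such that*
$$\mathbb P(\hat N(v)\ne N(v))\le\epsilon,\qquad|\hat N(v)-N(v)|\le n(X\cap b(v,2R+2)).$$

**Proof:** Couple all values of $k$ by giving each parent an infinite sequence of daughters. On $b(0,R+2)$, the measure $\eta_k=k^{-1}\sum_{y\in U}\delta_y$ converges weakly a.s. to the measure $\eta$ with density $(\pi R^2)^{-1}\sum_{x\in X}\mathbf 1_{b(x,R)}$. A point $x\in C_0$ is a parent exactly when this density jumps along the whole circle $\partial b(x,R)$. So $N(0)$ is a Borel function of $\eta$.

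Choose a continuous function $\Phi$ with $\mathbb P(|\Phi(\eta)-N(0)|>1/4)<\epsilon$. Let $\hat N(0)$ be the integer nearest to $\Phi(\eta_k)$ in the interval $[0,\eta_k(b(0,R+2))]$. This interval contains $N(0)$, and its length is at most $n(X\cap b(0,2R+2))$. Both claims follow. $\square$

### 5.2 Multiscale correction

Put $\ell_0=2R+4$, take $L_0\ge\ell_0$ large, and define
$$L_{n+1}=L_n^{3/2},\qquad r_n=L_n^2\ell_n,\qquad s_n=L_n^3\ell_n,\qquad\ell_{n+1}=10s_n .$$
By induction $\ell_n\le L_n^8$. Let $\phi_n=\phi_{r_n,L_n}$ as in (4.2). It equals $1$ on $b(0,r_n)$, vanishes outside $b(0,s_n)$, and is $1/r_n$-Lipschitz for large $L_0$. For a function $f$ on $\mathbb Z^2$, write $f[\phi]=\sum_vf(v)\phi(v)$.

**Algorithm 1** *Initialise $\rho_0=Y-\hat N$. For $n=0,1,\dots$*

- *compute $T_n(z)=\rho_n[\phi_n(\cdot-z)]$ for $z\in\mathbb Z^2$;*
- *call $z$ a peak if it maximises $|T_n|$ over the sites in $b(z,3s_n)$, ties being resolved lexicographically;*
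- *let $\hat D_n(z)$ be the integer nearest to $T_n(z)$ if $z$ is a peak and this integer has modulus at most $L_n$, and put $\hat D_n(z)=0$ otherwise;*
- *set $\rho_{n+1}=\rho_n-\hat D_n$.*

By induction, $Y(v)-\rho_n(v)$ is an integer and is a function of $U\cap b(v,\ell_n)$.

**Theorem 4** *Consider clusters of $k$ independent uniform points in a ball of fixed radius. If $d\ge3$, then $\sup_{k\geq 2}\kappa_c(k)<\infty$. If $d=2$, then $\kappa_c(k)\to\infty$ as $k\to\infty$.*

**Proof:** Let $d\ge3$, and use cells of side $a=R/(2\sqrt d)$. The ball around any parent in $C_v$ contains $C_v$ and its neighbours. Take $\zeta_e$ to be $k-1$ daughters of a parent uniform in the initial cell of $e$. Then (4.4) holds with $\lambda=\kappa a^{2d}/(4d\,|b(0,R)|)$. This does not depend on $k$, so section 4.3.2 gives the first claim.

Let $d=2$. It suffices to prove rigidity, for our fixed $\kappa$ and any $R\ge1$, when $k$ is large. Below, $C$ denotes absolute constants. We choose $L_0$ large given $R$, then $\epsilon$ small in Lemma 2, and finally $k\ge\ell_0^2$ large.

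*Step 1: defects and dipoles.* For the analysis only, we decompose $\rho_n=\nu_n+D_n$ with $D_n$ integer valued. Start from $\nu_0=Y-N$ and $D_0=N-\hat N$. Call a site with $D_n\ne0$ a *defect*. Call a disc *good* if

- $|\nu_n[\phi_n(\cdot-z)]|\le1/4$ for all its sites $z$, and
- its defects are within distance $2\ell_n$ of each other, and the sum of $|D_n|$ over them is at most $L_n$.

Sub-discs of good discs are good. Call $z$ an *anchor* if $b(z,6s_n)$ is good and $z$ is its lexicographically first defect. Distinct anchors are more than $6s_n$ apart.

For an anchor $z$, let $K_{n,z}$ be the restriction of $D_n-\hat D_n$ to $b(z,2s_n)$. For other sites put $K_{n,z}=0$. Define
$$K_n=\sum_zK_{n,z},\qquad\nu_{n+1}=\nu_n+K_n,\qquad D_{n+1}=D_n-\hat D_n-K_n .$$
Thus $|D_{n+1}|\le|D_n|+|\hat D_n|$.

All these constructions commute with lattice translations. Let $\omega_u$ denote the clusters with parent in $C_u$; the $\omega_u$ are i.i.d. By induction, $\rho_n(v)$ and $D_n(v)$ depend only on the $\omega_u$ with $|u-v|\le\ell_n$. Indeed, the corresponding radii for $\hat D_n$, $K_{n,z}$ and $D_{n+1}$ are then $4s_n+\ell_n$, $7s_n+\ell_n$ and $9s_n+\ell_n$, all at most $\ell_{n+1}$.

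We claim that
$$\sum_vK_{n,z}(v)=0,\qquad\sum_v|K_{n,z}(v)|\le2L_n. \tag{5.1}$$
Let $z$ be an anchor, and let $q$ be the sum of $D_n$ over $b(z,6s_n)$. For $z'\in b(z,5s_n)$,
$$|T_n(z')-q\,\phi_n(z-z')|\le\tfrac14+2\ell_nL_n/r_n<\tfrac13 .$$
If $q=0$, then $\hat D_n$ vanishes on this disc. Otherwise let $z^*$ maximise $|T_n|$ on the disc, with the same rule for ties. Since $|T_n(z^*)|\ge|T_n(z)|>|q|-1/3$, we have $|z^*-z|<s_n$ and $|T_n(z^*)-q|<1/3$. So $z^*$ is the only peak in $b(z,2s_n)$, and $\hat D_n(z^*)=q$. This proves (5.1).

We also claim that
$$b(v,8s_n)\text{ good}\quad\Longrightarrow\quad D_{n+1}(v)=0. \tag{5.2}$$
If $b(v,s_n)$ has no defect, then $|T_n(v)|\le1/4$ and $D_n(v)=\hat D_n(v)=0$. Otherwise the first defect $z$ of $b(v,8s_n)$ satisfies $|z-v|\le s_n+2\ell_n\le2s_n$. It is then an anchor, and $D_{n+1}$ vanishes on $b(z,2s_n)$, which contains $v$.

*Step 2: the accumulated noise.* Let $S_n(z)$ be the sum of $|D_n|$ over $b(z,2\ell_n)$. We shall prove by induction that
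$$\mathbb P(D_n(0)\ne0)\le L_n^{-100},\qquad\mathbb E\exp\{L_n^{-3/4}S_n(0)\}\le2. \tag{5.3}$$
First we show that if (5.3) holds at all levels below $n$, then
$$\log\mathbb E\,e^{\theta\nu_n[\phi_n]}\le10^{-6}\,\theta^2/\log L_n\qquad\text{for }|\theta|\le1000\log L_n. \tag{5.4}$$

Put $g(x)=\mathbf 1\{r_n/2\le|x|\le2s_n\}/(|x|\log L_n)$. Then $\int g^2\le C/\log L_n$ and $|\theta|g\le C/r_n$. On $b(x,10\ell_n)$, the first derivatives of $\phi_n$ are bounded by $Cg(x)$ and the second derivatives by $Cg(x)/r_n$.

A parent at $x$ with daughters $y_1,\dots,y_k$ contributes to $\nu_0[\phi_n]$ the amount
$$\xi_x=k^{-1}\sum_j\phi_n(\lfloor y_j\rfloor)-\phi_n(\lfloor x\rfloor).$$
We have $|\xi_x|\le C\ell_0g(x)$ and $\int\mathbb E\xi_x\,dx=0$. By Taylor's formula and the symmetry of the disc, $|\mathbb E\xi_x|\le Cg(x)(1+R^2/r_n)\le Cg(x)$. Also $\operatorname{Var}\xi_x\le C\ell_0^2g(x)^2/k\le Cg(x)^2$. Since $|2\theta\xi_x|\le1$, the Poisson exponential formula gives
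$$\log\mathbb E\,e^{2\theta\nu_0[\phi_n]}\le4\kappa\theta^2\int\mathbb E\xi_x^2\,dx\le C\kappa\theta^2/\log L_n .$$

Next fix $i<n$. By (5.1) and stationarity, $\mathbb EK_i[\phi_n]=0$. Tile the plane by squares $Q$ of side $\ell_{i+1}$, and put $\xi_Q=\sum_{z\in Q}K_{i,z}[\phi_n]$. A square contains at most $C$ anchors of level $i$. So (5.1) and (5.3) yield
$$|\xi_Q|\le CL_i\ell_{i+1}\inf_Qg,\qquad\mathbb P(\xi_Q\ne0)\le C\ell_{i+1}^2L_i^{-100}\le CL_i^{-76}.$$
It follows that
$$\sum_Q\mathbb E\xi_Q^2\le CL_i^{-74}/\log L_n,\qquad16L_i|\theta\xi_Q|\le CL_{n-1}^2/L_n^2\le\tfrac12 .$$

The squares fall into $16$ classes, within each of which the $\xi_Q$ are independent. Centre the $\xi_Q$, which does not change their sum. Apply Hölder's inequality to $\nu_n=\nu_0+\sum_{i<n}K_i$, with exponent $2$ for $\nu_0$ and exponent $16L_i$ for each class at level $i$. This is allowed because $\sum_i1/L_i\le1/2$. Using $\mathbb Ee^V\le e^{\mathbb EV^2}$ for centred $V$ with $|V|\le1$, we find
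$$\log\mathbb E\,e^{\theta\nu_n[\phi_n]}\le C\Big(\kappa+\sum_iL_i^{-73}\Big)\frac{\theta^2}{\log L_n}.$$
This is (5.4), once $\kappa$ is a sufficiently small absolute constant and $L_0$ is large. Taking $\theta=\pm1000\log L_n$ gives
$$\mathbb P(|\nu_n[\phi_n]|>1/4)\le2L_n^{-249}. \tag{5.5}$$

*Step 3: the induction.* By Lemma 2, $\mathbb Ee^{2S_0(0)}$ is bounded uniformly in $k$ and $\epsilon$. By the Cauchy–Schwarz inequality, (5.3) therefore holds for $n=0$ when $\epsilon$ is small.

Assume (5.3) up to level $n$, and write $L=L_n$. The disc $b(0,8s_n)$ has at most $L^{23}$ sites. It fails to be good only if the noise exceeds $1/4$ at one of them, or two of them more than $2\ell_n$ apart are defects, or $S_n>L$ at one of them. Defects at such a distance occur independently. So (5.2), (5.3) and (5.5) give
$$\mathbb P(D_{n+1}(0)\ne0)\le2L^{23-249}+L^{46-200}+2L^{23}e^{-L^{1/4}}\le L^{-150}=L_{n+1}^{-100}.$$

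For the second inequality in (5.3), note that peaks are more than $3s_n$ apart. Hence
$$S_{n+1}(0)\le CL+\sum_zS_n(z),$$
where $z$ ranges over at most $L^7$ points of the grid $\lceil\ell_n\rceil\mathbb Z^2$. The terms fall into $49$ classes of independent variables.

Put $t=L_{n+1}^{-3/4}=L^{-9/8}$, so that $98t\le L^{-3/4}$. We have $\mathbb P(S_n(0)>0)\le25\ell_n^2L^{-100}\le L^{-83}$. The Cauchy–Schwarz inequality and (5.3) give $\mathbb Ee^{49tS_n(0)}\le1+L^{-41}$. By Hölder's inequality,
$$\mathbb E\,e^{tS_{n+1}(0)}\le\exp\{CL^{-1/8}+L^{7-41}\}\le2 .$$
This completes the induction.

*Step 4: recovery of the residue.* By (5.4) with $\theta=\pm(\log L_n)^{1/2}$, we have $\nu_n[\phi_n]\to0$ in probability. By (5.3), the probability that $b(0,s_n)$ contains a defect of level $n$ tends to zero. Hence $\rho_n[\phi_n]\to0$ in probability.

Let $B$ be bounded, and take $n$ so large that $B\subseteq b(0,\ell_n)$. Write
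$$\rho_n[\phi_n]=Y[\phi_n]-(Y-\rho_n)[\phi_n].$$
The first term is $n(U\cap B)/k$ plus a function of $U\setminus B$. In the second term, the sites with $\phi_n(v)=1$ contribute an integer. All other sites have $|v|>r_n>2\ell_n$, so their contributions are functions of $U\setminus B$. Thus
$$\rho_n[\phi_n]\equiv n(U\cap B)/k+G_n(U\setminus B)\pmod 1$$
for some function $G_n$. Consequently $\exp(2\pi i\,n(U\cap B)/k)$ is the limit in probability of $\exp(-2\pi i\,G_n(U\setminus B))$, and the count modulo $k$ is rigid. $\square$

The arguments above do not give the growth rate of $\kappa_c(k)$ in the plane, nor do they decide which alternative of Theorem 1 holds at the critical intensity. They also rely on Poisson parents, so the corresponding question for the repulsive Markov priors of [14] remains open.
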